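# Quantifying the Harm of More Data in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) selects the decision with the lowest average cost on a sample, and one expects it to improve as the sample grows. This is known to fail, and several modified algorithms have been designed to prevent the failure. How badly it can fail for ERM itself has remained open: for a class of VC dimension $d$, the only general bound on the harm of going beyond $m$ samples is the excess risk bound of order $\sqrt{d/m}$. In this paper, we show that for fixed $d$ the worst-case harm in classification is of order $1/m$ up to logarithms, over all distributions, tie-breaking rules and larger sample sizes. When the sample at least doubles, the harm is $O(d\log^2 m/m)$ for any bounded cost, which is tight up to one logarithm. These bounds control the entire regret distribution, and they yield an oracle inequality with leading constant one for refitting after cross-validation. They follow from new Berry-Esseen bounds that need no smoothness, margin or covariance condition.

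## 1 INTRODUCTION

A learning curve records the risk of an algorithm as a function of its sample size. Much of practice presumes that this curve goes down. For instance, a model selected by cross-validation is routinely refitted on the full sample without further testing. Devroye et al. (1996) asked whether any universally consistent classifier has a monotone curve, and Viering et al. (2019) posed the monotonicity of standard learners as an open problem. Loog et al. (2019) showed that ERM can be non-monotone at arbitrarily large sample sizes. Later work obtained monotonicity by changing the algorithm (Mhammedi, 2021; Pestov, 2022; Bousquet et al., 2022).

These results leave the quantitative form of the problem open: *by how much can more data hurt ERM?* To our knowledge, the only general answer is that the increase in risk cannot exceed the excess risk, which is $O(\sqrt{d/m})$ after $m$ samples. This allows bumps as large as the learning curve itself.

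The goal of this paper is to determine the order of these bumps. We show that in classification they are of order $1/m$ up to logarithms, even when the curve decays like $1/\sqrt m$. For samples that grow by a constant factor, we obtain the right dependence on $d$ as well, and we allow any bounded cost. In both cases, the regret at the larger sample size is stochastically dominated by the regret at the smaller one, up to the stated error.

Our route comes from Elmachtoub et al. (2025). To compare two training methods, they order the regrets stochastically in the Gaussian limit and return to finite samples through two-sided Berry-Esseen bounds. We apply this plan to one method at two sample sizes. Their bounds need a smooth parametric cost with a nondegenerate Hessian, so we develop replacements. We use Lindeberg's exchange on a soft maximum, following Chatterjee (2005) and Chernozhukov et al. (2013). The new step is to control the third-order remainder through the log-concavity of the selection probabilities.

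The closest probabilistic results are the Gaussian comparison of Tropp (2026) for extreme eigenvalues and the recent sharp central limit theorems for rectangles (Chernozhukov et al., 2026; arXiv:2612.19649). The event that the regret exceeds a threshold compares two maxima and is not a rectangle. Our proofs do not use these results.

## 2 SETUP AND PRELIMINARIES

Let $\Omega$ be a set of decisions, and let $c(w,z)$ be the cost of $w\in\Omega$ at a data point $z$. We observe i.i.d. points $z_1,\dots,z_n$ from an arbitrary distribution $P$, and write
$$v_0(w)=\mathbb E_P[c(w,z)],\qquad \hat v_n(w)=\frac1n\sum_{i=1}^n c(w,z_i).$$

**Definition 1** (Regret). The regret of $w$ is $R(w)=v_0(w)-\inf_\Omega v_0$.

**Assumption 1** (Bounded Cost of Finite Dimension). The cost takes values in $[0,1]$, and the sets $\{(z,s):c(w,z)\ge s\}$, $w\in\Omega$, have VC dimension at most $d$, where $d\ge1$.

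**Assumption 2** (Binary Cost). The cost takes values in $\{0,1\}$.

As usual, we assume that empirical minima are attained and that all suprema and selections are measurable.

### 2.1 Empirical and Gaussian Decisions

**Empirical Risk Minimization (ERM).** The decision $\hat w_n$ is any minimizer of $\hat v_n$, and $R_n=R(\hat w_n)$. The tie-breaking rule may be randomized and may depend on the data and on $n$.

**Gaussian Counterpart.** Suppose $\Omega=\{1,\dots,N\}$ with $N\ge2$. Write $c_j=c(j,\cdot)$ and $r_j=R(j)$. Let $X=(v_0(j)-c_j(z))_{j\le N}$, let $\Sigma$ be its covariance matrix, and let $S_n$ be the sum of these vectors over the sample. Then ERM selects a largest coordinate of $S_n-nr$. Its Gaussian counterpart selects a largest coordinate of $\sqrt n\,G-nr$, where $G\sim N(0,\Sigma)$. We denote the resulting regret by $R_n^G$. The matrix $\Sigma$ may be singular.

We compare sample sizes $m<n$ through the tail probability difference
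$$\mathcal D(t)=\mathbb P(R_n>t)-\mathbb P(R_m>t).$$
The regret $R_n$ is first-order stochastically dominated by $R_m$ when $\mathcal D\le0$ everywhere. We measure the total violation of this property.

**Definition 2** (Harm). The harm of passing from $m$ to $n$ samples is $\mathcal H(m,n)=\int_0^1\mathcal D(t)_+\,dt$.

Since $\mathbb Eh(R_n)-\mathbb Eh(R_m)=\int_0^1h'(t)\mathcal D(t)\,dt$, we have
$$\mathcal H(m,n)=\sup_h\{\mathbb Eh(R_n)-\mathbb Eh(R_m)\},\tag{1}$$
where $h$ ranges over nondecreasing 1-Lipschitz functions with $h(0)=0$. In particular, $\mathcal H$ satisfies the triangle inequality and bounds the increase in expected risk.

**Example 1** (Classification). The 0-1 loss on a class of binary classifiers of VC dimension $d$ satisfies Assumptions 1 and 2.

**Example 2** (Integrated Estimation-Optimization). The integrated method studied by Elmachtoub et al. (2025) is ERM over the decisions induced by a parametric model. Our results for bounded costs apply to it under Assumption 1, however misspecified the model is.

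**Notation.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We set $\|b\|_\Sigma^2=b^\top\Sigma b$. The vector $Y$ is an independent copy of $G$. In a finite class, $h$ also denotes the vector with coordinates $h_j=h(r_j)$.

**Table 1.** Bounds on $\mathcal H(m,n)$, up to absolute constants.

| Cost | Sample sizes | Earlier upper bound | New upper bound | Worst-case lower bound |
|---|---|---|---|---|
| Bounded | $n\ge2m$ | $\sqrt{d/n}$ | $d\log^2m/m$ | $d\log(m/d)/m$ at $n=2m$ |
| Binary | all $n>m$ | $\sqrt{d/n}$ | $d^4\log^7m/m$ | $1/m$ at $n=m+1$, $m$ odd |

## 3 LIMITS OF GENERALIZATION BOUNDS

We first recall what conventional analysis gives. Under Assumption 1, chaining and the packing bound of Haussler (1995) yield
$$\mathbb E\sup_{\Omega}|\hat v_n-v_0|\lesssim\sqrt{d/n}.\tag{2}$$
Hence $\mathcal H(m,n)\le\mathbb ER_n\lesssim\sqrt{d/n}$. This argument discards $R_m$ entirely, and its last inequality cannot be improved in general.

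Comparing the two decisions on nested samples does not help either. Take two constant classifiers whose risks differ by $m^{-1/2}$. By the central limit theorem, with probability bounded away from zero, ERM is right after $m$ points and wrong after $2m$ points. So $\mathbb E(R_{2m}-R_m)_+\gtrsim m^{-1/2}$ along a single data stream. A better bound has to compare the two distributions.

## 4 DISTRIBUTIONAL COMPARISON

This section establishes the results in Table 1. Section 4.1 orders the Gaussian regrets and gives our main expansion tool. Section 4.2 bounds the distance between ERM and its Gaussian counterpart. Section 4.3 combines the two. All proofs are in the appendix.

### 4.1 Gaussian Ordering and Higher-Order Expansions

In the Gaussian problem, the sample size only sets the weight of the regret relative to the noise. The familiar monotonicity of a regularization path therefore applies.

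**Proposition 1** (Gaussian Ordering). *Let $J_1$ maximize $G_j-f_1(r_j)$ and let $J_2$ maximize $G_j-f_2(r_j)$. If $f_1-f_2$ is strictly increasing, then $r_{J_1}\le r_{J_2}$. In particular, $R_n^G\le R_m^G$ for $m<n$ when both are computed from the same $G$.*

To transfer this ordering, we smooth the maximum. Let $\Phi(x)=\log\sum_je^{x_j}$ and $\mu_j(x)=e^{x_j-\Phi(x)}$. For $k\ge0$, define
$$U_k(x)=\mathbb E\Phi(x+\sqrt kG),\qquad \pi_j(x)=\mathbb E\mu_j(x+\sqrt kG),\qquad \varphi_{jl}(x)=\mathbb E(\mu_j\mu_l)(x+\sqrt kG).$$
We suppress $k$ in the last two. Note that $\nabla U_k=\pi$ and $\sum_j\pi_j=\sum_{j,l}\varphi_{jl}=1$.

Given $x\in\mathbb R^N$, $t\in[0,1]$ and a random step $\xi\in\{X,Y\}$, denote the first-order Taylor remainder of a function $p$ by
$$\mathcal E[p]=p(x+t\xi)-p(x)-t\langle\nabla p(x),\xi\rangle .$$

**Lemma 1** (One-Sided Expansion).

1. *If $p$ is positive, differentiable and log-concave with $\|\nabla\log p\|_1\le4$, then*
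$$\mathbb E\,\mathcal E[p]_+\lesssim\|\nabla p(x)\|_\Sigma^2/p(x).$$
2. *The functions $\pi_j$ and $\varphi_{jl}$ satisfy these conditions. If $p$ is one of them and $k>0$, then*
$$\mathbb E\,\mathcal E[p]_+\lesssim \frac{p(x)}k\log\frac1{p(x)}.$$

Lemma 1 controls only positive parts. However, the remainders $\mathcal E[\pi_j]$ sum to zero, so their negative parts have the same total. Thus $\sum_j\mathbb E|\mathcal E[\pi_j]|$ is at most a constant times the entropy of $\pi$ divided by $k$, whatever $\Sigma$ is. Since $\pi=\nabla U_k$, this controls the third-order remainder of $U_k$.

### 4.2 Finite-Sample Bounds

Our first bound concerns the optimal value.

**Proposition 2** (Berry-Esseen Bound for the Value). *For $N$ costs with values in $[0,1]$ and every $a\in\mathbb R^N$,*
$$\Big|\mathbb E\max_j(a+S_n)_j-\mathbb E\max_j(a+\sqrt nG)_j\Big|\lesssim\log N\,\log(en).$$

The standard Lindeberg estimate for this difference is of order $n^{1/3}(\log N)^{2/3}$. Using it below would give a harm of order $m^{-2/3}$, up to logarithms.

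For binary costs, we can also approximate the law of the regret directly.

**Proposition 3** (Berry-Esseen Bound for the Regret). *For $N$ costs with values in $\{0,1\}$ and every 1-Lipschitz function $h$,*
$$|\mathbb Eh(R_n)-\mathbb Eh(R_n^G)|\lesssim\frac{\log^4(Nn)\log^3(en)}{n}.$$

On the scale $\sqrt nR_n$, this is the classical rate $n^{-1/2}$ in Wasserstein distance, up to logarithms. It holds uniformly over $P$.

### 4.3 Comparisons across Sample Sizes

We now state the main results, for classes that may be infinite.

**Theorem 1** (Upper Bound for Bounded Costs). *Under Assumption 1, for all $1\le m<n$,*
$$\mathcal H(m,n)\lesssim\frac{d\log^2(em)}{\min\{m,\,n-m\}}.$$

**Theorem 2** (Upper Bound for Binary Costs). *Under Assumptions 1 and 2, for all $1\le m<n$,*
$$\mathcal H(m,n)\lesssim\frac{d^4\log^7(em)}{m}.$$

**Theorem 3** (Lower Bounds). *Each of the following holds for some binary classification problem in which ERM breaks ties by a fixed ordering of the class.*

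1. *For any $d\ge1$ and $m\ge Cd$, where $C$ is an absolute constant, the class has VC dimension at most $d$ and*
$$\mathbb ER_{2m}-\mathbb ER_m\ge\frac{d\log(m/d)}{12m}.$$
2. *For any odd $m$, the class has two elements and $\mathbb ER_{m+1}-\mathbb ER_m\gtrsim1/m$.*

We make three comments.

1. For fixed $d$, the worst-case harm in classification is $m^{-1+o(1)}$. This is so whether one point is added to an odd sample or the sample is doubled.
2. The example in Theorem 3.1 has no label noise. Noise slows ERM from roughly $d/m$ to $\sqrt{d/m}$, yet it raises the worst-case harm of doubling the sample by at most logarithmic factors.
3. Training and evaluation must use the same cost. With a surrogate training loss, the risk can rise by a constant (Loog and Duin, 2012).

Our last result concerns refitting. Let $\Omega_1,\dots,\Omega_M$ satisfy Assumption 1 with dimensions $d_1,\dots,d_M$, and let $\hat w_{j,n}$ denote ERM over $\Omega_j$. Let $V\ge2$ divide $n$, put $m=n-n/V$, and let $\hat\jmath$ minimize the $V$-fold cross-validation error.

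**Corollary 1** (Refitting after Cross-Validation). *The decision refitted on all $n$ points satisfies*
$$\mathbb Ev_0(\hat w_{\hat\jmath,n})-\min_j\mathbb Ev_0(\hat w_{j,m})\lesssim V\sqrt{\frac{\log(2M)}n}+\frac{V\,\mathbb E[d_{\hat\jmath}]\log^2(en)}{n}.$$

Classical oracle inequalities concern the decisions trained on the folds (van der Vaart et al., 2006). For general algorithms, the refitted decision needs further conditions (Lecué and Mitchell, 2012). Passing to it through (2) costs a term of order $\sqrt{d/n}$, which is as large as the estimation error. In Corollary 1, the dimension enters only at order $d/n$, up to logarithms.

## 5 CONCLUSIONS AND DISCUSSIONS

We have determined, up to logarithms, the rate in $m$ at which more data can hurt ERM in classification. The Gaussian counterpart of ERM is exactly monotone, so all non-monotonicity comes from the error of the Gaussian approximation. That error is of order $1/m$, up to logarithms, even for nonsmooth and degenerate problems.

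Three gaps remain. Theorems 1 and 3.1 differ by one logarithmic factor when $m\ge d^2$. We do not expect the factor $d^4$ in Theorem 2 to be optimal. Finally, for non-binary costs and $n-m$ much smaller than $m$, we do not obtain the rate $1/m$.

## References

- Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. *COLT*.
- Caplin, A. and Nalebuff, B. (1991). Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica*.
- Chatterjee, S. (2005). A simple invariance theorem. arXiv preprint.
- Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*.
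- Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- Elmachtoub, A. N., Lam, H., Lan, H., and Zhang, H. (2025). Dissecting the impact of model misspecification in data-driven optimization. *AISTATS*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory A*.
- Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*.
- Loog, M. and Duin, R. (2012). The dipping phenomenon. *S+SSPR*.
- Loog, M., Viering, T., and Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. *NeurIPS*.
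- Mhammedi, Z. (2021). Risk monotonicity in statistical learning. *NeurIPS*.
- Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.
- Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *JMLR*.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*.
- *The optimal rate in the high-dimensional central limit theorem for rectangles* (2026). arXiv:2612.19649.
- Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
- van der Vaart, A., Dudoit, S., and van der Laan, M. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*.
- Viering, T., Mey, A., and Loog, M. (2019). Open problem: monotonicity of learning. *COLT*.

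# Supplementary Materials

## A Further Details and Proofs for Section 4

### A.1 Supporting Theorems

We use the following standard facts. For (F3) and (F4), see Boucheron et al. (2013).

**(F1)** If $f(x,g)\ge0$ is jointly log-concave, then $x\mapsto\int f(x,g)\,dg$ is log-concave (Prékopa, 1973).

**(F2)** If $(\zeta,W)$ is centered Gaussian and $F$ is locally Lipschitz with polynomially bounded gradient, then $\mathbb E[\zeta F(W)]=\sum_j\operatorname{cov}(\zeta,W_j)\,\mathbb E\,\partial_jF(W)$.

**(F3)** Suppose each of $W_1,\dots,W_N$ is a sum of independent centered terms bounded by $b$, with total variance at most $\sigma^2$. Then each satisfies $|W_j|\lesssim\sigma\sqrt y+by$ with probability at least $1-2e^{-y}$. Also, $\mathbb E\|W\|_\infty\lesssim\sigma\sqrt{\log N}+b\log N$. For centered Gaussian variables, both bounds hold with $b=0$, and $\mathbb E\|W\|_\infty^2\lesssim\sigma^2\log N$.

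**(F4)** If $Z$ is a function of $n$ independent variables and changing one of them changes $Z$ by at most $b$, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2nb^2/8}$ for all $\lambda$.

**(F5)** A family of VC dimension $d$ picks out at most $(s+1)^d$ subsets of any $s$ points (Sauer's lemma).

### A.2 Proofs in Section 4.1

*Proof of Proposition 1.* Adding the optimality inequalities for $J_1$ and $J_2$ gives $(f_1-f_2)(r_{J_1})\le(f_1-f_2)(r_{J_2})$. For the last claim, take $f_1(r)=\sqrt n\,r$ and $f_2(r)=\sqrt m\,r$. ∎

*Proof of Lemma 1.* For part 1, put $\lambda=t\langle\nabla\log p(x),\xi\rangle$. Log-concavity gives $p(x+t\xi)\le p(x)e^\lambda$, so
$$\mathcal E[p]_+\le p(x)(e^\lambda-1-\lambda).$$
The variable $\lambda$ is either bounded by 4 or centered Gaussian with variance at most 16. In both cases,
$$\mathbb E(e^\lambda-1-\lambda)\lesssim\mathbb E\lambda^2\le\|\nabla\log p(x)\|_\Sigma^2 .$$

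For part 2, write $p(x)=\mathbb Ef(x+\sqrt k\,\Sigma^{1/2}g)$, where $g$ is standard Gaussian and $f$ is $\mu_j$ or $\mu_j\mu_l$. The function $\log\mu_j=x_j-\Phi$ is concave, and its gradient has $\ell_1$ norm at most 2. Hence $p$ is log-concave by (F1), an observation familiar from discrete choice theory (Caplin and Nalebuff, 1991). The vector $\nabla\log p$ is a weighted average of $\nabla\log f$, so its $\ell_1$ norm is at most 4.

It remains to apply the Gaussian level-one inequality (cf. Talagrand, 1996), whose proof we include. Let $b=\mathbb E[gf]/p(x)$. By (F2), $\|b\|^2=k\|\nabla p(x)\|_\Sigma^2/p(x)^2$. Jensen's inequality and $f\le1$ give
$$e^{\|b\|^2}\le\frac{\mathbb E[fe^{\langle b,g\rangle}]}{p(x)}\le\frac{e^{\|b\|^2/2}}{p(x)}.$$
Thus $\|b\|^2\le2\log(1/p(x))$, and part 1 finishes the proof. ∎

### A.3 Proofs in Section 4.2

*Proof of Proposition 2.* Since $\max_jx_j\le\Phi(x)\le\max_jx_j+\log N$, it suffices to compare the means of $\Phi$. Put $x_k=a+S_{n-k-1}$, independent of $X$. Then
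$$\mathbb E\Phi(a+S_n)-\mathbb E\Phi(a+\sqrt nG)=\sum_{k=0}^{n-1}\mathbb E\big[U_k(x_k+X)-U_{k+1}(x_k)\big].\tag{3}$$
The term $k=0$ has absolute value at most $1+\mathbb E\|G\|_\infty\lesssim\log N$.

Fix $k\ge1$ and $x$. Since $\nabla U_k=\pi$,
$$U_k(x+X)-U_k(x)-\langle\nabla U_k(x),X\rangle-\tfrac12X^\top\nabla^2U_k(x)X=\int_0^1\sum_jX_j\,\mathcal E[\pi_j]\,dt .$$
We have $|X_j|\le1$ and $\sum_j\mathcal E[\pi_j]=0$. By Lemma 1,
$$\mathbb E\sum_j|\mathcal E[\pi_j]|=2\,\mathbb E\sum_j\mathcal E[\pi_j]_+\lesssim\frac1k\sum_j\pi_j\log\frac1{\pi_j}\le\frac{\log N}k .$$
The linear term has mean zero. The quadratic term has mean $\frac12\operatorname{tr}(\Sigma\nabla^2U_k)$, which equals $\partial_kU_k$ by (F2). Hence
$$|\mathbb EU_k(x+X)-U_k(x)-\partial_kU_k(x)|\lesssim(\log N)/k.$$

Next let $f(s)=\mathbb E\Phi(x+sG)$. Then $|f'|\le\mathbb E\|G\|_\infty$ and $0\le f''\le\mathbb E\|G\|_\infty^2$. For real $k\ge1$,
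$$|\partial_k^2U_k(x)|=\left|\frac{f''(\sqrt k)}{4k}-\frac{f'(\sqrt k)}{4k^{3/2}}\right|\lesssim\frac{\log N}k .$$
So $|U_{k+1}(x)-U_k(x)-\partial_kU_k(x)|\lesssim(\log N)/k$ as well. The $k$th term of (3) is therefore $O((\log N)/k)$, and summing proves the claim. ∎

We now prepare the proof of Proposition 3. Set
$$L=\log(Nn),\qquad \ell=\log(en),\qquad A=\sqrt L\,\ell,\qquad \varepsilon=(Nn)^{-10}.$$
We may assume $n\ge C_0L^3$ for a large absolute constant $C_0$, since the claim is trivial otherwise.

By (F3), there is $\delta\lesssim\sqrt{L/n}$ such that, except with probability $1/n$, no index with $r_j>\delta$ maximizes either objective. Deleting these indices changes both expectations by $O(1/n)$. So we assume $r_j\le\delta$ for all $j$, and keep $N$ as an upper bound on the size of the class.

Define
$$\rho_{jl}=P(c_j\ne c_l),\qquad D_{jl}=(\rho_{jl}+1/n)^{1/2}.$$
Then $\rho$ is a pseudometric, $\operatorname{var}(c_j-c_l)\le D_{jl}^2$, and
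$$n^{-1/2}\le D_{jl}\le\rho_{jl}/D_{jl}+n^{-1/2}.\tag{4}$$

The next lemma builds test functions that detect disagreements at every scale. The construction is a soft version of multiscale metric decomposition (cf. Bartal, 1996).

**Lemma 2.** *There are functions $u_j$ with $\mathbb E_Pu_j=0$, $\|u_j\|_\infty\lesssim\sqrt n$ and $\mathbb E_Pu_j^2\lesssim A^2$ such that, pointwise,*
$$(c_j-c_l)(u_j-u_l)\ge\frac{|c_j-c_l|}{8D_{jl}}.\tag{5}$$
*Consequently, the weights $\omega_{jl}=\mathbb E_P[(c_j-c_l)(u_j-u_l)]+n^{-1/2}$ satisfy $D_{jl}\lesssim\omega_{jl}\lesssim AD_{jl}$.*

*Proof.* Let $s$ range over the scales $8\cdot2^i/n$, for $0\le i\le\lceil\log_2(2n)\rceil$. At scale $s$, put
$$q_{ji}=\frac{e^{-\rho_{ji}/s}}{\sum_{i'}e^{-\rho_{ji'}/s}},\qquad \bar c_j=\sum_iq_{ji}c_i,\qquad u_j^s=c_j-\bar c_j .$$
The denominator is at least one, so $\rho_{ji}\le s\log(1/q_{ji})$. Hence
$$\mathbb E_P|u_j^s|\le\sum_iq_{ji}\rho_{ji}\le sL.$$
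Since $|u_j^s|\le1$, also $\mathbb E_P(u_j^s)^2\le sL$. Since all risks lie within $\delta$ of each other, $|\mathbb E_Pu_j^s|\le\delta$.

The costs are binary, so
$$(c_j-c_l)(u_j^s-u_l^s)\ge|c_j-c_l|\,(1-|\bar c_j-\bar c_l|)\ge0 .$$
For each pair, some scale satisfies $8D_{jl}^2\le s\le16D_{jl}^2$. At that scale, the triangle inequality for $\rho$ gives $q_{li}\ge e^{-1/4}q_{ji}$ for all $i$. The two weight vectors are then within $1/4$ in total variation, so $|\bar c_j-\bar c_l|\le1/4$.

Let $\tilde u_j=\sum_su_j^s/\sqrt s$. These functions satisfy the norm bounds, and they satisfy (5) with $3/16$ in place of $1/8$. Moreover,
$$|\mathbb E_P\tilde u_j|\le\sum_s\min\{\delta/\sqrt s,\,L\sqrt s\}\lesssim\sqrt{\delta L}\lesssim C_0^{-1/4}.$$
Since $D_{jl}\le\sqrt2$, the centered functions $u_j=\tilde u_j-\mathbb E_P\tilde u_j$ satisfy (5) when $C_0$ is large. The bounds on $\omega_{jl}$ follow from (4), (5) and the Cauchy-Schwarz inequality. ∎

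Extend $G$ to a centered Gaussian pair $(G,T)$ with the covariance of $((c_j),(u_j))$ under $P$. Applying (F2) and symmetrizing in $j$ and $l$ gives, for all $x$ and $\beta>0$,
$$\mathbb E\sum_jT_j\mu_j=\frac{\beta\sqrt k}2\,\mathbb E\sum_{j,l}(\omega_{jl}-n^{-1/2})\mu_j\mu_l,\qquad\text{where }\mu=\mu\big(\beta(x+\sqrt kG)\big).\tag{6}$$

Fix an absolute constant $C_1\ge1$ such that, for $\xi\in\{X,Y\}$,
$$\mathbb E\big[(1+\|\xi\|_\infty)^2;\ \|\xi\|_\infty>C_1\sqrt L\big]\lesssim\varepsilon.\tag{7}$$
Call a pair $(j,l)$ *far* if $|r_j-r_l|>C_2LD_{jl}/\sqrt n$, where $C_2$ is a sufficiently large absolute constant. The next lemma shows that near-ties between different decisions are rare.

**Lemma 3.** *Let $i,k\ge0$ be integers with $n/2\le i+k\le n$. Let $\beta\ge1$ and $\|b\|_\infty\le C_1\sqrt L$. Put $H=-nr+b+S_i+\sqrt kG$ and $\mu=\mu(\beta H)$. Then:*

1. $\mathbb E\sum_{j,l}D_{jl}\mu_j\mu_l\lesssim L\ell/\sqrt n$.
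2. $\mathbb E\mu_j\mu_l\lesssim\varepsilon$ *for every far pair.*
3. $\mathbb E\sum_{j,l}|r_j-r_l|\mu_j\mu_l\lesssim L^2\ell/n$.

*Proof.* For part 1, suppose first that $k\ge n/4$. The left side of (6) is at most $\mathbb E\|T\|_\infty\lesssim A\sqrt L=L\ell$. The claim follows by conditioning on $S_i$ and using Lemma 2.

Otherwise $i\ge n/4$. Draw a new point $z=z_{i+1}$, write $c(z)=(c_j(z))_j$, and let $\mu'=\mu(\beta(H-c(z)))$. The vector $\mu$ is independent of $z$, while $\mu'$ is symmetric in $z_1,\dots,z_{i+1}$. By (F3),
$$\mathbb E\sum_j(\mu_j-\mu_j')u_j(z)=-\mathbb E\sum_j\mu_j'\,\frac1{i+1}\sum_{s=1}^{i+1}u_j(z_s)\lesssim A\sqrt{\frac Ln}+\frac L{\sqrt n}\lesssim\frac{L\ell}{\sqrt n}.$$
On the other hand, $\mu_j'=\mu_je^{-\beta c_j(z)}/Z$ with a normalizing constant $Z\le1$. Direct calculation gives
$$\sum_j(\mu_j-\mu_j')u_j(z)=\frac{1-e^{-\beta}}Z\sum_{j:\,c_j(z)=1}\ \sum_{l:\,c_l(z)=0}\mu_j\mu_l\,\big(u_j(z)-u_l(z)\big).$$
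By (5), the mean of this over $z$ is at least a constant times $\sum_{j,l}\mu_j\mu_l\rho_{jl}/D_{jl}$. Part 1 now follows from (4).

For part 2, recall that $\sqrt nD_{jl}\ge1$. By (F3), except with probability $O(\varepsilon)$,
$$|H_j-H_l+n(r_j-r_l)|\lesssim D_{jl}\sqrt{nL}+L\lesssim L\sqrt nD_{jl}.$$
For a far pair and large $C_2$, this forces $|H_j-H_l|\ge10L$. Then $\mu_j\mu_l\le e^{-\beta|H_j-H_l|}\le\varepsilon$.

Part 3 follows by applying part 2 to the far pairs and part 1 to the others. ∎

We next need a two-sided bound on the remainders of the $\varphi_{jl}$. Let $B_k(x)=\sum_{j,l}D_{jl}\varphi_{jl}(x)$, and note that $B_k\ge n^{-1/2}$.

**Lemma 4.** *For $1\le k\le n$, all $x$, all $t\in[0,1]$ and $\xi\in\{X,Y\}$,*
$$\mathbb E\sum_{j,l}D_{jl}\,|\mathcal E[\varphi_{jl}]|\lesssim\frac{AL}k\,B_k(x).$$

*Proof.* By Lemma 2, it suffices to bound the mean of
$$\sum_{j,l}\omega_{jl}|\mathcal E[\varphi_{jl}]|=2\sum_{j,l}\omega_{jl}\,\mathcal E[\varphi_{jl}]_+-\mathcal E\Big[\sum_{j,l}\omega_{jl}\varphi_{jl}\Big].\tag{8}$$
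For $y\in(0,1]$, we have $y\log(1/y)\le2L(y+(Nn)^{-2})$. So Lemmas 1 and 2 bound the mean of the first term by $O(ALB_k(x)/k)$.

For the second term, take $K=C_3A\sqrt L$ and define
$$p_j(x)=\mathbb E\big[(K-T_j)_+\,\mu_j(x+\sqrt kG)\big],\qquad \tilde p_j(x)=\mathbb E\big[(T_j-K)_+\,\mu_j(x+\sqrt kG)\big].$$
Since $A\sqrt L\lesssim n$, Gaussian tail bounds let us choose the absolute constant $C_3$ so that, for any standard normal variable $\zeta$,
$$\mathbb E\big[(K+|T_j|)(1+|\zeta|);\ |T_j|>K/2\text{ or }|\zeta|>C_3\sqrt L\big]\lesssim\varepsilon.\tag{9}$$
In particular, $0\le\tilde p_j\lesssim\varepsilon$ everywhere. As $\xi$ is centered, $|\mathbb E\,\mathcal E[\tilde p_j]|\lesssim\varepsilon$.

By (6) and $\sum_j\mu_j=1$, the function $\sum_{j,l}\omega_{jl}\varphi_{jl}$ equals a constant minus $2k^{-1/2}\sum_j(p_j-\tilde p_j)$. Each $p_j$ is log-concave by (F1), and $\|\nabla\log p_j\|_1\le2$. Lemma 1 therefore gives
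$$-\mathbb E\,\mathcal E\Big[\sum_{j,l}\omega_{jl}\varphi_{jl}\Big]\lesssim\frac1{\sqrt k}\sum_j\left(\frac{\|\nabla p_j\|_\Sigma^2}{p_j}+\varepsilon\right).\tag{10}$$

We bound the gradient in two ways. First, $\nabla\mu_j=\sum_l\mu_j\mu_l(e_j-e_l)$, where the $e_j$ are coordinate vectors and $\|e_j-e_l\|_\Sigma\le D_{jl}$. With (9), this yields
$$\|\nabla p_j\|_\Sigma\lesssim K\sum_lD_{jl}\varphi_{jl}+\varepsilon.\tag{11}$$
Second, let $\|b\|_\Sigma=1$ and $\zeta=\langle b,G\rangle$. By (F2),
$$\sqrt k\,\langle\nabla p_j,\Sigma b\rangle=\mathbb E[\zeta(K-T_j)_+\mu_j]+\operatorname{cov}(\zeta,T_j)\,\mathbb E[\mathbf 1\{T_j<K\}\mu_j].$$
Using (9) and taking the supremum over $b$, we get
$$\sqrt k\,\|\nabla p_j\|_\Sigma\lesssim K\sqrt L\,\pi_j+\varepsilon.$$
Again by (9), $K\pi_j/2-O(\varepsilon)\le p_j\le2K\pi_j+O(\varepsilon)$.

If $\pi_j\ge\sqrt\varepsilon$, these estimates give $\|\nabla p_j\|_\Sigma/p_j\lesssim\sqrt{L/k}$. Multiplying by (11) and summing, such indices contribute $O(K\sqrt L\,B_k(x)/k)$ to (10).

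If $\pi_j<\sqrt\varepsilon$, then $\|\nabla p_j\|_\Sigma^2/p_j\le4p_j\lesssim K\sqrt\varepsilon$. These indices contribute $O(Kn^{-5})$, which is smaller because $B_k/k\ge n^{-3/2}$. Since $K\sqrt L\lesssim AL$, the lemma follows. ∎

*Proof of Proposition 3.* Assume $h(0)=0$, so that $\|h\|_\infty\le1$. Put $\Lambda_k(x)=\sum_jh_j\pi_j(x)$. We first compare the means of the soft selection $\Lambda_0$, and then pass to the maximizer.

**Step 1: exchanging the summands.** With $x_k=-nr+S_{n-k-1}$,
$$\mathbb E\Lambda_0(S_n-nr)-\mathbb E\Lambda_0(\sqrt nG-nr)=\sum_{k=0}^{n-1}\mathbb E\big[\Lambda_k(x_k+X)-\Lambda_k(x_k+Y)\big].\tag{12}$$
For either step $\xi$,
$$\Lambda_k(x+\xi)-\Lambda_k(x)=\frac12\int_0^1\sum_{j,l}(h_j-h_l)(\xi_j-\xi_l)\,\varphi_{jl}(x+t\xi)\,dt.\tag{13}$$
For $k=0$, condition on $\xi$ and apply (7) and Lemma 3.3. This bounds the first term of (12) by $O(L^{5/2}\ell/n)$.

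For $k\ge1$, expand $\varphi_{jl}$ to first order in (13). This produces a polynomial of degree two in $\xi$, whose mean is the same for $X$ and $Y$. What remains is (13) with $\mathcal E[\varphi_{jl}]$ in place of $\varphi_{jl}(x+t\xi)$. Note that
$$|\mathcal E[\varphi_{jl}]|\le\varphi_{jl}(x+t\xi)+(1+4\|\xi\|_\infty)\varphi_{jl}(x).$$
By (7), the event $\|\xi\|_\infty>C_1\sqrt L$ contributes $O(\varepsilon)$. Off this event, the far pairs contribute $O(N^2L\varepsilon)$ by Lemma 3.2. For all other pairs,
$$|h_j-h_l|\,|\xi_j-\xi_l|\lesssim L^{3/2}D_{jl}/\sqrt n.$$
Lemmas 4 and 3.1 bound their contribution by a constant times
$$\frac{L^{3/2}}{\sqrt n}\cdot\frac{AL}k\cdot\mathbb EB_k(x_k)\lesssim\frac{L^4\ell^2}{kn}.$$
Summing over $k$ shows that (12) has absolute value $O(L^4\ell^3/n)$.

**Step 2: passing to the maximizer.** Let $H$ be $S_n-nr$ or $\sqrt nG-nr$, and let $J$ be any maximizer of $H$. Put
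$$F_\pm(\beta)=\sum_jh_j\,\mu_j\big(\beta(H\pm h)\big).$$
For every vector $y$, we have $\sum_j\mu_j(\beta y)y_j\ge\max_jy_j-L/\beta$. Taking $y=H\pm h$ and $\beta=n$, and using $H_j\le H_J$, gives
$$F_-(n)-L/n\le h_J\le F_+(n)+L/n.\tag{14}$$

With the same $y$ and $\mu=\mu(\beta y)$,
$$F_\pm'(\beta)=\frac12\sum_{j,l}\mu_j\mu_l(h_j-h_l)(y_j-y_l).$$
Since $\mu_j\mu_l\le e^{-\beta|y_j-y_l|}$, the pairs with $\beta|y_j-y_l|>4L$ contribute $O(Ln^{-4}/\beta)$. Lemma 3.3 handles the other pairs and gives $\mathbb E|F_\pm'(\beta)|\lesssim L^3\ell/(\beta n)$ for $\beta\ge1$. Hence
$$\mathbb E|F_\pm(n)-F_\pm(1)|\lesssim L^3\ell^2/n.$$

Finally, $F_\pm(1)=\Lambda_0(H\pm h)$. Identity (13) with step $\pm h$, together with Lemma 3.3, gives $\mathbb E|F_\pm(1)-\Lambda_0(H)|\lesssim L^2\ell/n$. By (14),
$$|\mathbb Eh_J-\mathbb E\Lambda_0(H)|\lesssim L^3\ell^2/n$$
for both choices of $H$. Combining this with Step 1 completes the proof. ∎

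### A.4 Proofs in Section 4.3

**Reduction to a finite class.** Given $m<n$, draw a pool of $n^3$ i.i.d. points from $P$, and let $P'$ be its empirical distribution. Then draw a sample of size $m$ or $n$ from $P'$. Except with probability $1/n$, no pool index is repeated. So the unconditional law of this sample is within $1/n$ in total variation of the law of an i.i.d. sample from $P$. By (2), the regret $R'$ under $P'$ satisfies $\mathbb E\sup_\Omega|R'-R|\lesssim d/n$.

Round all costs down to multiples of $1/n$, which leaves binary costs unchanged. By (F5), the class then has at most $(n^4+1)^d$ distinct cost vectors on the pool. Conditionally on the pool, we thus have a finite problem with $\log N\lesssim d\log(en)$.

*Proof of Theorem 1.* Suppose first that $n\le4m$. Fix $h$ as in (1), and set
$$\eta=\frac{\sqrt n-\sqrt m}{2(\sqrt n+\sqrt m)},\qquad\text{so that}\qquad \eta m\ge\frac{n-m}{18}.$$
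We read off the regret from a perturbed optimal value, a standard device in universality proofs (e.g., Montanari and Saeed, 2022). Define
$$Q^+=\frac{\inf\hat v_n-\inf(\hat v_n-\eta\,h\circ R)}\eta,\qquad Q^-=\frac{\inf(\hat v_m+\eta\,h\circ R)-\inf\hat v_m}\eta .$$
Both lie in $[0,1]$. Evaluating the perturbed objectives at the ERM decisions shows that $h(R_n)\le Q^+$ and $Q^-\le h(R_m)$. It therefore suffices to prove
$$\mathbb EQ^+-\mathbb EQ^-\lesssim\frac{d\log^2(em)}{n-m}.\tag{15}$$

The reduction above changes each expectation by $O(d/n+1/(\eta n))$, so we may work with a finite class. Then
$$Q^+=\frac{\max(S_n-nr+n\eta h)-\max(S_n-nr)}{n\eta},\qquad Q^-=\frac{\max(S_m-mr)-\max(S_m-mr-m\eta h)}{m\eta}.$$
Replace $S_n$ by $\sqrt nG$ and $S_m$ by $\sqrt mG$. By Proposition 2, this changes the means by $O(\log N\log(en)/(\eta m))$, which is within the bound (15).

Let $J_1$ and $J_2$ be as in Proposition 1, with
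$$f_1(r)=\sqrt n\,(r-\eta h(r)),\qquad f_2(r)=\sqrt m\,(r+\eta h(r)).$$
The Gaussian version of $Q^+$ is at most $h_{J_1}$, and that of $Q^-$ is at least $h_{J_2}$. The slope of $f_1-f_2$ is at least $(\sqrt n-\sqrt m)/2>0$. Proposition 1 gives $h_{J_1}\le h_{J_2}$, which proves (15).

If $n>4m$, double the sample size repeatedly until the remaining ratio lies in $[2,4]$. The triangle inequality gives
$$\mathcal H(m,n)\lesssim\sum_{i\ge0}\frac{d\log^2(e2^im)}{2^im}\lesssim\frac{d\log^2(em)}m.\qquad∎$$

*Proof of Theorem 2.* Theorem 1 covers $n\ge2m$. For $n<2m$, fix $h$ as in (1) and apply the reduction, at a cost of $O(d/n)$. Conditionally on the pool, the given rule is an ERM for a finite binary class. Apply Proposition 3 at sizes $m$ and $n$, where $\log(Nn)\lesssim d\log(em)$. Proposition 1 gives $\mathbb Eh(R_n^G)\le\mathbb Eh(R_m^G)$, and the claim follows. ∎

*Proof of Theorem 3.* For part 1, put $y=\frac16\log(m/d)$ and $\alpha=y/m$. Form $d$ disjoint blocks. Each has $\lceil e^{3y/2}\rceil$ *light* points of mass $\alpha$ and $\lceil e^{5y}\rceil$ *heavy* points of mass $2\alpha$. Their total mass is at most $6ye^{-y}$, which is below one when $m/d$ is large. Put the remaining mass on one extra point, and label every point 0.

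The class consists of the classifiers that predict 1 on at most one point of each block, and 0 elsewhere. It has VC dimension $d$. Order it lexicographically by blocks. Within each block, prefer light points, then heavy points, then no point. In each block, ERM then errs on an unseen light point if there is one. Failing that, it errs on an unseen heavy point if there is one.

The indicators that distinct points are unseen are negatively correlated. By Chebyshev's inequality, a group with $\lambda$ unseen points in expectation has none with probability at most $1/\lambda$. We also have $e^{-1.1sq}\le(1-q)^s\le e^{-sq}$ for small $q$. In one block, the expected number of unseen points is therefore:

- at least $e^{0.4y}$ for light points after $m$ draws;
- at most $2e^{-y/2}$ for light points after $2m$ draws;
- at least $e^{0.6y}$ for heavy points after $2m$ draws.

As $y\to\infty$, each block contributes $(1+o(1))\alpha$ to $\mathbb ER_m$ and $(2-o(1))\alpha$ to $\mathbb ER_{2m}$. For large $m/d$, the total difference is at least $d\alpha/2$.

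For part 2, write $m=2s-1$ and $\gamma=(2s)^{-1/2}$. Take the two constant classifiers, let the label be 1 with probability $q=(1+\gamma)/2$, and break ties in favor of 0. Predicting 0 has regret $\gamma$. Hence
$$\mathbb ER_{m+1}-\mathbb ER_m=\gamma(1-q)\,\mathbb P\big(\mathrm{Bin}(m,q)=s\big)=\frac\gamma2\binom{2s}s4^{-s}(1-\gamma^2)^s\gtrsim\frac1m.\qquad∎$$

*Proof of Corollary 1.* Let $\bar v_j$ be the average true risk of the $V$ decisions trained on the folds' complements over $\Omega_j$. Let $\mathrm{CV}_j$ be their average validation error. Both have mean $\mathbb Ev_0(\hat w_{j,m})$.

Apply (F4) to each fold, conditionally on its training set, and then use Jensen's inequality. This shows that $\bar v_j-\mathrm{CV}_j$ is sub-Gaussian with variance proxy $V/(4n)$. Therefore
$$\mathbb E\bar v_{\hat\jmath}\le\mathbb E\min_j\mathrm{CV}_j+\mathbb E\max_j(\bar v_j-\mathrm{CV}_j)\le\min_j\mathbb Ev_0(\hat w_{j,m})+\sqrt{\frac{V\log M}{2n}}.$$

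Now take $h(r)=r$ in the proof of Theorem 1, applied to $\Omega_j$. Let $Z_j$ be $Q^+$ minus the average of $Q^-$ over the $V$ training sets. Then $v_0(\hat w_{j,n})-\bar v_j\le Z_j$, and (15) gives $\mathbb EZ_j\lesssim Vd_j\log^2(en)/n$.

Changing one data point changes $Z_j$ by $O(1/(\eta m))=O(V/n)$. By (F4),
$$\mathbb E\max_j(Z_j-\mathbb EZ_j)\lesssim V\sqrt{\log(2M)/n}.$$
Evaluating at $j=\hat\jmath$ and adding these bounds proves the claim. ∎
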